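# Trading grey levels for time in distributed multiline addressing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive matrix OLED display lasts longer if its controller drives several rows at once. Finding the fastest such schedule is NP-hard already for two rows, and the known rounding of the linear programming relaxation loses an additive term that is quadratic in the number of rows. We determine how much image quality must be given up to remove this loss. Fix the number $k\ge2$ of rows that may be combined. For images with grey levels $0,\dots,\varrho$, a randomized polynomial-time algorithm finds a schedule that is at most $1+\varepsilon$ times as long as the best lossless one and displays every pixel within $O(\varepsilon^{-1}\log\varrho)$ grey levels. The bound does not depend on the size of the display. It is tight: for all small $\varepsilon$ and all constant $\varrho\ge\varepsilon^{-24}$, the same task with error $c\,\varepsilon^{-1}\log\varrho$ is NP-hard, where $c>0$ is an absolute constant. The algorithm rests on a dimension-free sampling theorem for zonotopes with sparse generators.

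## 1 Introduction

A passive matrix display has one switch for each of its $n$ rows and $m$ columns. A pixel emits light while both of its switches are closed, and the eye adds up the light over a frame. In each clock cycle the controller thus shows a *subframe*: a set of rows crossed with a set of columns. If fewer cycles suffice for an image, the diodes can be run at a lower current and age more slowly.

In *distributed $k$-line addressing*, a subframe may use any $k$ or fewer rows, adjacent or not. Consider the image

$$
\begin{pmatrix}5&0&3\\4&0&3\\5&1&4\end{pmatrix}
=\begin{pmatrix}4&0&3\\4&0&3\\4&0&3\end{pmatrix}
+\begin{pmatrix}1&0&0\\0&0&0\\1&0&0\end{pmatrix}
+\begin{pmatrix}0&0&0\\0&0&0\\0&1&1\end{pmatrix}.
$$

Row by row it takes 14 cycles. The decomposition on the right takes 6 cycles with $k=3$. If each pixel may be off by one grey level, the first summand is enough, and it takes 4.

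With an arbitrarily precise clock, the best schedule is the solution of a linear program. A real controller needs integer timings. The difficulty is that a fractional solution may spread its time over a huge number of row sets, each receiving a tiny part of a cycle. One integer timing must then replace it for all columns at once. We ask how much error this forces if the schedule is to remain nearly optimal, and whether the answer grows with the display.

### Previous Work

Eisenbrand et al. [2, 3] studied the addressing of consecutive rows. Lossy schemes based on non-negative matrix factorization were proposed by Smith [4].

Our starting point is Karrenbauer's paper [1] on distributed doublelines, the case $k=2$. It gives the linear program, a separation routine based on $b$-matchings, and NP-hardness of approximating the lossless problem within a small constant factor. Its algorithmic guarantees are the factor 2 of row-by-row addressing and an additive loss of one cycle per admissible row set. Since the optimum is at most $n\varrho$, the latter is useless when all pairs are admissible and $n\gg\varrho$. The paper suggests randomized rounding and a controller of higher precision as remedies, without analyzing them. It names the combination of more than two distributed rows as a long-term goal.

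The usual analysis of randomized rounding [5] takes a union bound over the constraints, which brings in the size of the instance. For cut constraints this can be avoided by the local lemma [6, 7] or by spectral methods [8]. Cut-like inequalities describe the case $k=2$ [1], but for $k\ge3$ the matching structure is lost and we work with zonotopes instead.

Zonotopes in $\mathbb R^n$ can be approximated about their center, up to a factor $1+\varepsilon$, with few reweighted generators [9, 10]. This is not enough for us, because we need integer weights and dark pixels must stay dark. We do take a central idea from Reis and Rothvoss [10]: they follow the volume of a Minkowski difference as one generator changes, and compute the change along parallel lines. We replace volume by a bounded noise distribution of the kind that Dagan and Kur [11] designed for differential privacy.

### Contributions of this paper

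We show that independent randomized rounding, at a slightly increased rate, preserves *every* column that the fractional timing can display, up to a small additive error and outside one small set of rows (Theorem 1). Neither the error nor the number of exceptional rows per unit of time depends on the dimension. The proof uses a potential that may discard rows at a fixed price. This makes the effect of each rounding step local.

As a consequence, we obtain schedules within a factor $1+\varepsilon$ of the linear programming bound whose error is

$$
O\!\left(\frac{\sqrt{k\log\varrho}+\log k\,\log\varrho}{\varepsilon}\right)
$$

grey levels in every pixel (Theorem 2). An error of order $\sqrt k$ is unavoidable against this bound (Proposition 1).

We then prove that error $c\,\varepsilon^{-1}\log\varrho$ is NP-hard to achieve, even against the lossless integer optimum (Theorem 3). This holds for every $k\ge2$, all small $\varepsilon$, and all constant $\varrho\ge\varepsilon^{-24}$. For fixed $k$ and in this range, the error needed in randomized polynomial time is therefore $\Theta(\varepsilon^{-1}\log\varrho)$, unless RP = NP. Section 5 translates the result into the precision required of the controller.

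## 2 Linear Programs and Zonotopes

Let $R=(r_{ij})\in\{0,\dots,\varrho\}^{n\times m}$ be an image with row set $V$ and columns $r_1,\dots,r_m$. Throughout, $k,\varrho\ge2$, logarithms are natural, $x_+=\max\{x,0\}$, and $\chi_S$ is the characteristic vector of $S$.

The admissible row sets form a family $\mathcal F$ of nonempty sets of size at most $k$. We assume that $\mathcal F$ contains all singletons and is closed under taking nonempty subsets. In *unrestricted* $k$-line addressing it contains all nonempty sets of at most $k$ rows.

A *schedule* is a multiset of subframes $(S,J)$ with $S\in\mathcal F$ and $J\subseteq\{1,\dots,m\}$. Its *time* is the number of subframes. Its *error* is the largest absolute entry of $R-\sum_{(S,J)}\chi_S\chi_J^{\mathsf T}$. Let $\mathrm{OPT}_\Delta$ be the least time of a schedule with error at most $\Delta$.

For a *timing* $u\in\mathbb R_{\ge0}^{\mathcal F}$, write $|u|=\sum_S u(S)$. The columns that $u$ can display fractionally form the zonotope

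$$
Z(u)=\Big\{\sum_{S\in\mathcal F}f(S)\chi_S:\ 0\le f\le u\Big\}.
$$

The linear program of [1], extended to $k$ rows, is

$$
\mathrm{LP}=\min\{|u|:\ u\ge0,\ r_j\in Z(u)\text{ for all }j\}.\tag{1}
$$

Clearly $\mathrm{LP}\le\mathrm{OPT}_0$. Integer vectors $0\le f_j\le u$ encode a schedule of time $|u|$: the $i$-th subframe with row set $S$ switches on the columns with $f_j(S)\ge i$. Our algorithm returns its schedule in this form.

We first record what no rounding of (1) can achieve.

**Proposition 1.** *For all integers $k\ge2$ and $\Delta\ge0$, there is an image with $k$ rows and $\varrho=O(\sqrt k(\Delta+1))$ such that unrestricted $k$-line addressing has $\mathrm{LP}\le8\lceil\sqrt k\rceil(2\Delta+1)$ and $\mathrm{OPT}_\Delta\ge k$.*

*Proof.* Let $T=8\lceil\sqrt k\rceil(2\Delta+1)$ and $u(S)=2^{-k}T$. For a uniformly random set $S$ of rows, Khintchine's inequality gives

$$\mathbb E|y\cdot\chi_S|\ge\frac{\|y\|_2}{2\sqrt2}\ge\frac{\|y\|_1}{3\sqrt k}.$$

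The support function of $Z(u)$ is $\frac T4\sum_i y_i+\frac T2\mathbb E|y\cdot\chi_S|$. Hence $Z(u)$ contains the cube of radius $T/(6\sqrt k)$ about $\frac T4\chi_V$.

Take as columns all vectors in $\{T/4,\ T/4+2\Delta+1\}^k$. They lie in this cube. A schedule with error at most $\Delta$ must display $2^k$ different columns, so it has at least $k$ subframes. □

## 3 Geometric Analysis of Randomized Rounding

The *$\varepsilon$-rounding* $u'$ of a timing $u$ treats the coordinates independently. A coordinate with fractional part $p$ is rounded up with probability $\min\{1,(1+\varepsilon)p\}$ and down otherwise. Thus $\mathbb E|u'|\le(1+\varepsilon)|u|$.

For $B\subseteq V$, let $\mathbb R^B$ be the subspace of vectors supported on $B$. Adding $\mathbb R^B$ to a set amounts to ignoring the rows in $B$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1]$ and $b=\log(30k^2/(\varepsilon\delta))$. There is a number*

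$$
\lambda=O\big((\sqrt{kb}+b\log k)/\varepsilon\big)
$$

*with the following property. For every timing $u$ with $\varepsilon$-rounding $u'$, there is a set $B\subseteq V$, depending on $u'$, such that $\mathbb E|B|\le\delta|u|$ and*

$$
Z(u)\subseteq Z(u')+[-\lambda,\lambda]^V+\mathbb R^B.
$$

We round one coordinate at a time and follow the set of translations that move $Z(u)$ into a neighborhood of the current zonotope. Rounding up stretches this convex set, and rounding down trims it. We need a measure on a small cube under which the gain and the loss nearly agree. Its density should rarely drop quickly in a direction $\chi_S$.

**Lemma 1.** *Let $b\ge1$ and $\eta\in(0,1]$. There is a Lipschitz probability density $\varphi$ on $\mathbb R$, supported in $[-\lambda_0,\lambda_0]$ with $\lambda_0=O((\sqrt{kb}+b\log k)/\eta)$, such that for every $d\le k$ the density $\Phi(x)=\prod_{i=1}^d\varphi(x_i)$ satisfies*

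$$
\int_{\mathbb R^d}\Big(-\sum_{i=1}^d\partial_i\Phi-\eta\Phi\Big)_+\ \le\ \zeta:=k\eta e^{-b}.\tag{2}
$$

*Proof.* Put

$$\nu=\sqrt{b/k},\qquad \xi(t)=\min\{\nu e^{t/8},\ \nu^2+t/8\},\qquad z(t)=\int_0^t\frac{ds}{\xi(s)}.$$

Bounding $1/\xi$ by the sum of the two reciprocals gives

$$
L:=z(b)\le8\sqrt{k/b}+8\log(1+k/8).
$$

Let $F:[0,L]\to[0,b]$ be the inverse of $z$. Then $F(0)=0$ and $F'=\xi(F)$, so $F$ is convex. Define a probability density

$$
\omega(x)=\frac1\Gamma\begin{cases}e^{-F(|x|)}&|x|\le L,\\ e^{-b}(L+1-|x|)_+&|x|>L.\end{cases}
$$

The normalizing constant satisfies $\Gamma\ge 2z(1)/e\ge2/(e(\nu^2+1/8))\ge1/b$.

Let $\psi(x)=\operatorname{sign}(x)F'(|x|)$ on $[-L,L]$, and $\psi=0$ elsewhere. Almost everywhere,

$$
-\omega'\le\psi\omega+be^{-b}\,\mathbf 1_{[L,L+1]}.\tag{3}
$$

Convexity gives $F(x)/2\ge F(x/2)$, and hence $\int_0^Le^{-F/2}\le2\int_0^Le^{-F}$. On $[-L,L]$ we have $\psi^2e^{|\psi|}\le\nu^2e^{\nu^2}e^{F(|x|)/2}$. Since $\psi$ is odd, taking expectations under $\omega$ yields

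$$
\mathbb Ee^{\psi}=\mathbb E\cosh\psi\le1+\tfrac12\mathbb E\big[\psi^2e^{|\psi|}\big]\le1+\nu^2e^{\nu^2}\le e^{2\nu^2}.
$$

For $d\le k$ independent samples, it follows that $\mathbb E(\sum_i\psi(x_i)-3b)_+\le e^{2k\nu^2-3b}=e^{-b}$. By (3), the product density $\Omega=\prod_i\omega(x_i)$ therefore satisfies

$$
\int\Big(-\sum_i\partial_i\Omega-3b\,\Omega\Big)_+\le(1+kb)e^{-b}.
$$

Obtain $\varphi$ by stretching $\omega$ by the factor $3b/\eta$. The integral in (2) is then at most $\frac{\eta}{3b}(1+kb)e^{-b}\le\zeta$, and $\lambda_0=3b(L+1)/\eta$. □

Let $\mu$ be the product measure on $\mathbb R^V$ with density $\varphi$ in every coordinate. The next lemma compares trimming with stretching.

**Lemma 2.** *Let $M\subseteq\mathbb R^V$ be closed and convex, $S\in\mathcal F$, $a=\chi_S$, and $0<p<1$. Then*

$$
\frac{\mu(M)-\mu(M\cap(M-pa))}{p}\le e^\eta\left(\frac{\mu(M+[0,1-p]a)-\mu(M)}{1-p}+\zeta\,\mu(M+\mathbb R^S)\right).
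$$

*Proof.* Let $\Phi$ be the product density on $\mathbb R^S$. For $z\in\mathbb R^S$ orthogonal to $a$, put

$$\Phi_z(t)=\Phi(z+ta),\qquad D(z)=\int(-\Phi_z'-\eta\Phi_z)_+\,dt.$$

By (2), $\|a\|_2\int D(z)\,dz\le\zeta$. Integrating the derivative of $e^{\eta t}\Phi_z(t)$ shows that

$$
\Phi_z(t)\le e^\eta\big(\Phi_z(t')+D(z)\big)\qquad\text{whenever }t\le t'\le t+1.\tag{4}
$$

Fix $z$ and the coordinates $x$ outside $S$. The numbers $t$ with $(x,z+ta)\in M$ form a closed interval. If it is empty or unbounded above, neither operation changes it. Otherwise let $t_0$ be its right end. Trimming removes a subset of $(t_0-p,t_0]$, and stretching adds exactly $(t_0,t_0+1-p]$.

Average (4) over $t$ in the first interval and $t'$ in the second. Then integrate over $z$ and $x$. The term $D(z)$ occurs only when $x$ lies in the projection of $M$, and this projection has measure $\mu(M+\mathbb R^S)$. □

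In high dimension $\mu(M)$ can be exponentially small, so the last term in Lemma 2 might dominate. The potential below prevents this. If ignoring the rows of $S$ would enlarge $M$ substantially, they have been discarded already.

*Proof of Theorem 1.* Put $\eta=\varepsilon/10$ and $\theta=\eta^2/k$. Apply Lemma 1 and note that $\zeta\le\eta/4$. Let $Q=[-\lambda_0,\lambda_0]^V$. For a timing $v$ and a set $B\subseteq V$, define the closed convex set

$$
M(v,B)=\{x:\ x+Z(u)\subseteq Z(v)+Q+\mathbb R^B\}
$$

and the potential

$$
\Psi(v)=\min_{B\subseteq V}\big(\theta|B|-\log\mu(M(v,B))\big).
$$

It is nonnegative and nonincreasing in $v$. It is finite because $B=V$ is allowed. Since $Q\subseteq M(u,\emptyset)$, we have $\Psi(u)=0$.

Consider the step that rounds $v(S)$, and let $p$ be the fractional part of this coordinate. We claim that $\Psi$ grows by at most $3\zeta p$ in expectation. This is clear if $p=0$ or $(1+\varepsilon)p\ge1$. In the remaining case, $1-p\ge\varepsilon/2=5\eta$.

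Let $B$ attain $\Psi(v)$, and write $M=M(v,B)$ and $a=\chi_S$. We have $M+\mathbb R^S\subseteq M(v,B\cup S)$, so the optimality of $B$ implies

$$
\mu(M+\mathbb R^S)\le e^{\theta k}\mu(M)=e^{\eta^2}\mu(M).\tag{5}
$$

Let $v^+$ and $v^-$ be the results of rounding up and down. Then

$$
M(v^+,B)\supseteq M+[0,1-p]a,\qquad M(v^-,B)\supseteq M\cap(M-pa).
$$

The first inclusion is immediate. For the second, let $C=Z(v^-)+Q+\mathbb R^B$, let $x$ and $x+pa$ lie in $M$, and let $z\in Z(u)$. Both $x+z$ and $x+z+pa$ lie in $C+[0,p]a$. Hence $C$ contains points $x+z-sa$ and $x+z+s'a$ with $s,s'\ge0$. By convexity it contains $x+z$.

Define $g,l\ge0$ by

$$
\mu(M+[0,1-p]a)=(1+(1-p)g)\,\mu(M),\qquad \mu(M\cap(M-pa))=(1-pl)\,\mu(M).
$$

By (5), $g\le(e^{\eta^2}-1)/(5\eta)\le\eta$. By Lemma 2 and (5), $l\le e^\eta(g+2\zeta)\le2\eta$.

Keeping the set $B$, we see that rounding up lowers $\Psi$ by at least $(1-p)g/(1+\eta)$, and rounding down raises it by at most $pl/(1-2\eta)$. These events have probability $(1+10\eta)p$ and at most $1-p$, respectively. The expected change is thus at most

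$$
p(1-p)\left(\frac{e^\eta(g+2\zeta)}{1-2\eta}-\frac{(1+10\eta)g}{1+\eta}\right)\le3\zeta p.
$$

Here we used that $e^\eta/(1-2\eta)\le\min\{3/2,\ (1+10\eta)/(1+\eta)\}$ for $\eta\le1/10$. This proves the claim.

Summing over all steps gives $\mathbb E\Psi(u')\le3\zeta|u|$. Let $B$ attain $\Psi(u')$. Then

$$
\mathbb E|B|\le3\zeta|u|/\theta=30k^2e^{-b}|u|/\varepsilon=\delta|u|.
$$

The set $M(u',B)$ has positive measure, so it contains a point of $Q$. Therefore $Z(u)\subseteq Z(u')+2Q+\mathbb R^B$, and we may take $\lambda=2\lambda_0$. □

### 3.1 From Timings to Schedules

It remains to find the exceptional rows and to make the column timings integral. For the second task we use known results.

By the theorem of Beck and Fiala [12], the coordinates of any $f\in\mathbb Q^{\mathcal F}$ can be rounded up or down in polynomial time so that every entry of $\sum_Sf(S)\chi_S$ changes by at most $k$. This suffices for fixed $k$.

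For large $k$ we use the algorithm of Guo, Fang and Lu [13, Theorem 1.1]. Given vectors of Euclidean norm at most 1, it finds signs for which the signed sum has maximum norm at most 8272. It runs in polynomial time on a unit-cost real RAM. The standard argument of [14] turns this into a rounding with error $O(\sqrt k)$, as follows. Truncate $f$ to multiples of $2^{-t}$, where $t=\lceil\log_2|\mathcal F|\rceil$. Then, for $i=t,\dots,1$, add $\pm2^{-i}$ to the coordinates that are odd multiples of $2^{-i}$, with signs supplied by the algorithm.

**Theorem 2.** *Given an image, a family $\mathcal F$ as in Section 2, and $\varepsilon\in(0,1]$, a randomized algorithm finds a schedule of time at most $(1+\varepsilon)\mathrm{LP}$ and error*

$$
O\big((\sqrt{k\log\varrho}+\log k\,\log\varrho)/\varepsilon\big).
$$

*Its expected running time on a real RAM is polynomial in $|\mathcal F|$, $m$, $\log\varrho$ and $1/\varepsilon$. The same holds in the bit model if $k$ is added to the error. In particular, for fixed $k$, error $O(\varepsilon^{-1}\log\varrho)$ is achieved in expected polynomial time.*

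*Proof.* It suffices to achieve time $(1+5\varepsilon)\mathrm{LP}$. If $R=0$ or $\varrho\le\sqrt k/\varepsilon$, return the empty schedule. Otherwise apply Theorem 1 with $\delta=\varepsilon^2/(2k\varrho^2)$. Then $b=O(\log\varrho)$, and we may take $\lambda$ to be an integer. The algorithm has four steps.

1. Compute an optimal solution $u$ of (1) and its $\varepsilon$-rounding $u'$. Put $d_i=\sum_{S\ni i}u'(S)$.
2. Minimize $\sum_is_i$ subject to $s\ge0$, $0\le f_j\le u'$, and
$$\Big|\sum_{S\ni i}f_j(S)-r_{ij}\Big|\le\lambda+(\varrho+d_i)s_i\quad\text{for all }i,j.$$
3. Round every $f_j$ to an integer vector as described above.
4. Let $B'=\{i:(\varrho+d_i)s_i>1\}$. Delete these rows from all subframes, and display each of them exactly with at most $\varrho$ singleline subframes.

Outside $B'$, the error is at most $\lambda+1$ plus the error of Step 3, as required.

By Theorem 1, $s=\chi_B$ is feasible in Step 2, so $\sum_is_i\le|B|$. At most $\varepsilon|u'|/\varrho$ rows have $d_i>k\varrho/\varepsilon$. Every other row of $B'$ has $s_i>\varepsilon/(2k\varrho)$. Hence the time is at most

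$$
|u'|+\varrho|B'|\le(1+\varepsilon)|u'|+2k\varrho^2|B|/\varepsilon.
$$

Its expectation is at most $((1+\varepsilon)^2+\varepsilon)\mathrm{LP}\le(1+4\varepsilon)\mathrm{LP}$. By Markov's inequality, a run meets the bound $(1+5\varepsilon)\mathrm{LP}$ with probability at least $\varepsilon/6$. We repeat until it does. □

## 4 Hardness Results

In Theorem 2, the factor $\log\varrho$ arises from the price of repairing a row. We now show that it is inherent, and so is its product with $1/\varepsilon$.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Fix $k\ge2$, $0<\varepsilon\le\varepsilon_0$, $\varrho\ge\varepsilon^{-24}$, and an integer $1\le\Delta\le c\,\varepsilon^{-1}\log\varrho$. For unrestricted $k$-line addressing, given an image and an integer $\tau$, it is NP-hard to distinguish*

$$
\mathrm{OPT}_0\le\tau\qquad\text{from}\qquad\mathrm{OPT}_\Delta>(1+\varepsilon)\tau.
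$$

*This remains true if all entries of the image are multiples of $\Delta$.*

We reduce from 3-dimensional matching. An instance is a family $\mathcal T$ of triples on a ground set $U$, in which each element $e$ lies in $d_e\in\{1,2,3\}$ triples. Thus $|U|/3\le|\mathcal T|\le|U|$. Petrank [15] showed that, for some constant $\gamma\in(0,1)$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has fewer than $(1-\gamma)|U|/3$ triples.

Each triple will be represented by many dim rows. Every dim row must share its subframes with one of two groups of bright rows. Fractionally it could use half of each group, but an integer mixture has large discrepancy on some columns, as in the classical lower bounds for set systems [16]. The tolerance hides this defect in only a few rows per column. (For the NP-hardness of discrepancy itself, see [17].)

### 4.1 The Construction

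Fix $\beta\le\gamma/40$ with $1/\beta$ an integer. Let $K\ge20$ be a sufficiently large integer depending only on $\beta$. Put

$$
s=\Big\lfloor\frac{\beta^2}{5K\varepsilon}\Big\rfloor,\qquad H=\frac{32K\Delta s}{\beta^2},\qquad h=3H,
$$

and let $N$ be the least multiple of $32\Delta/\beta$ with

$$
\beta N\ge(h+1)^6e^{h/s^2}.\tag{6}
$$

The constants are chosen in the order $\beta,K,c,\varepsilon_0$. We have $h=\Theta(\Delta/\varepsilon)$, so $h/s^2=O(\varepsilon\Delta)\le\frac14\log\varrho$ for small $c$. Also $h^6=O(\varepsilon^{-12}\log^6\varrho)=O(\varrho^{1/2}\log^6\varrho)$. For small $\varepsilon_0$ it follows that

$$
\Delta\le\varepsilon h,\qquad 2h/\varepsilon\le N\le\varrho/2.\tag{7}
$$

**Rows.** For each triple $t$ there is a class $V_t$ of $N$ *dim* rows, each with peak $\bar r_v=h$. For each element $e$ there are two classes $W_e^1,W_e^0$ of $H$ *bright* rows each. Their peaks are $\bar r_w=N$ and $\bar r_w=(d_e-1)N$, respectively. Write

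$$W^\sigma(t)=\bigcup_{e\in t}W_e^\sigma,\qquad W(t)=W^0(t)\cup W^1(t).$$

Rows $v\in V_t$ and $w\in W(t)$ are *neighbors*.

We call the set $\mathcal V$ of dim rows and the set $\mathcal W$ of bright rows the two *sides*. On either side the peaks sum to $T=hN|\mathcal T|$. By (7),

$$
h|\mathcal W|\le\varepsilon T,\qquad\Delta(|\mathcal V|+|\mathcal W|)\le2\varepsilon T.\tag{8}
$$

**Columns.** Call a pair $X\subseteq\mathcal V$, $A\subseteq\mathcal W$ *balanced* if two conditions hold for every $e$. First, $|A\cap W_e^0|=|A\cap W_e^1|$. Second, if this number is positive, then $X$ contains the same fraction $x_e$ of every class $V_t$ with $t\ni e$.

The column of a balanced pair has the entry $|A\cap W^1(t)|$ in rows $v\in X\cap V_t$, the entry $x_e\bar r_w$ in rows $w\in A\cap W_e^\sigma$, and zeros elsewhere.

Put $p=1/32$. A *selection* on one side is obtained by splitting its classes into fixed groups of 32 rows and picking one row from each group. The picks are uniform and pairwise independent. Likewise, let $U'\subseteq U$ contain each element with probability $p$, pairwise independently. We use the standard sample spaces of polynomial size for both. The image has the following columns.

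* (a) The columns of $(\mathcal V,\mathcal W)$, of $(X,\mathcal W)$, and of $(\mathcal V,A)$, for all selections $X$ and $A$ in the sample spaces.
* (b) The column of $(\mathcal V,A)$ with $A=\bigcup_{e\in U'}(W_e^0\cup W_e^1)$, for every $U'$ in the sample space.
* (c) For every $e$, the columns of all pairs $(X,W_e^0\cup W_e^1)$ in which $X$ consists of $\beta N$ rows from each $V_t$ with $t\ni e$.
* (d) For every $t$, every $X\subseteq V_t$ of size $h$, and every $A$ consisting of $h/2$ rows from each of $W^0(t)$ and $W^1(t)$, the column $\frac h2\chi_X+h\chi_A$.

Finally, every row is replaced by $\lfloor k/2\rfloor$ identical copies. We set $\tau=T+h|\mathcal W|\le(1+\varepsilon)T$. Since $N$ and $H$ are constants, the construction takes polynomial time. All entries are multiples of $\Delta$ and at most $\varrho$.

**Lemma 3.** *If $\mathcal T$ has a perfect matching, then $\mathrm{OPT}_0\le\tau$.*

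*Proof.* Let $\sigma(t)=1$ if $t$ is in the matching, and $\sigma(t)=0$ otherwise. For each $v\in V_t$ and $w\in W^{\sigma(t)}(t)$, use one subframe with all copies of $v$ and $w$. Add $h$ subframes for the copies of each bright row alone. This makes $\tau$ subframes.

The column of a balanced pair $(X,A)$ is displayed by switching on the subframes with $v\in X$ and $w\in A$. For a column of type (d), do the same and use the additional subframes for the rows of $A\setminus W^{\sigma(t)}(t)$. □

### 4.2 Recovering a Matching

Fix a schedule with error at most $\Delta$ and time $T'\le(1+\varepsilon)\tau\le(1+3\varepsilon)T$. Describe each subframe by a vector $a\in[0,1]^{\mathcal V\cup\mathcal W}$, where $a_i$ is the fraction of the copies of row $i$ that it contains. Then $\|a\|_1\le k/\lfloor k/2\rfloor\le3$. Averaging over the copies shows that every column $r$ and every real vector $y$ satisfy

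$$
y\cdot r\le\sum_a(y\cdot a)_++\Delta\|y\|_1.\tag{9}
$$

We first show that the schedule is essentially a bipartite multigraph on neighboring rows. Applying a function to sets denotes summation over those sets.

**Lemma 4.** *There are integers $u(v,w)=u(w,v)\ge0$, nonzero only for neighbors, and numbers $\ell(i)\ge0$ of total $O(\varepsilon T)$ with the following property. Let $X$ be a subset of one side, and let $Y$ be a subset of the other side, with complement $\bar Y$ in that side. Every column $r$ that vanishes on $Y$ satisfies*

$$
r(X)\le u(X,\bar Y)+\ell(X)+\Delta(|X|+6|Y|).\tag{10}
$$

*The implied constant is absolute and independent of $\beta$ and $K$.*

*Proof.* Fix a side and a subframe $a$. Let $\alpha=a_i$ be a largest coordinate on this side, and let $\nu$ be the sum of its other coordinates on this side. The *defect* of $a$ on this side is $\delta_a=1-\alpha+\nu\le4$.

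Draw a selection on this side and take its column $r$ of type (a). Let $y$ be $1$ on the selected rows, $-1$ on the rest of the side, and $0$ on the other side. Then $y\cdot r=pT$. Let $L\le\nu$ be the weight of $a$ on the selected rows other than $i$. We bound $\mathbb E(y\cdot a)_+$ in two parts.

* If $i$ is selected, then $(y\cdot a)_+\le(1-\delta_a)_++2L$. This case contributes at most $p(1-\delta_a)_++2p^2\nu$.
* If $i$ is not selected and $y\cdot a=2L-\nu-\alpha$ is positive, then $L>\nu/2$ and $y\cdot a\le L-\alpha$. Let $P$ be the sum of $a_ja_{j'}$ over ordered pairs of distinct selected rows other than $i$. Since $L(L-\alpha)\le P$, we get $y\cdot a\le2P/\nu$. As $\mathbb EP\le p^2\nu^2$, this case contributes at most $2p^2\nu$.

Using $\nu\le3\min\{\delta_a,1\}$, we obtain

$$
\mathbb E(y\cdot a)_+\le p\big(1-\min\{\delta_a,1\}+\nu/8\big)\le p(1-\delta_a/8).
$$

Now (8) and (9) give $pT\le pT'-\frac p8\sum_a\delta_a+2\varepsilon T$. Hence the defects on either side sum to $O(\varepsilon T)$.

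Call a subframe *clean* if both of its defects are at most $1/2$. Its heaviest rows on the two sides then have weight at least $1/2$, and we call them its *ends*. Let $u(v,w)$ count the clean subframes with ends $v,w$. Let $\ell(i)$ be the sum of $a_i$ over all subframes except the clean ones that have $i$ as an end. The total of $\ell$ is at most six times the sum of all defects.

Apply (9) with $y=\chi_X-6\chi_Y$. A clean subframe with an end in $Y$ has $y\cdot a\le0$. Every other subframe has $(y\cdot a)_+\le a(X)$. This proves (10).

It remains to remove the clean subframes whose ends are not neighbors. Suppose there are $T''$ of them. Draw a column of type (b). Apply (10) with $X=A$, and with $Y$ the set of dim rows of the triples disjoint from $U'$. A pair of neighbors is counted in $u(A,\bar Y)$ with probability $p$, and any other pair with probability at most $3p^2$. Hence

$$
pT\le p(T'-T'')+3p^2T''+O(\varepsilon T),
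$$

so $T''=O(\varepsilon T)$. Declare these subframes not to be clean. The total of $\ell$ remains $O(\varepsilon T)$, and the proof of (10) is unchanged. □

Let $\deg(i)$ be the degree of row $i$ in $u$. Applied to the column of $(\mathcal V,\mathcal W)$ with $X=\{i\}$ and $Y=\emptyset$, inequality (10) gives

$$
\deg(i)+\ell(i)+\Delta-\bar r_i\ge0.\tag{11}
$$

On either side the degrees sum to at most $T'$. So the left-hand sides of (11) sum to $O(\varepsilon T)$, again with an absolute constant.

Call a dim row $v$ *ordinary* if $\ell(v)\le K\varepsilon h$ and $\deg(v)\le(1+K\varepsilon)h$. By Markov's inequality, we can choose $K$ so that at most $\beta^2|\mathcal V|$ dim rows are not ordinary.

A row $v\in V_t$ has *type* $\sigma\in\{0,1\}$ if $u(v,W^{1-\sigma}(t))<\beta h$. It is *mixed* if it has neither type. The next lemma is where integrality enters.

**Lemma 5.** *Every class $V_t$ contains at most $\beta N$ ordinary mixed rows.*

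*Proof.* Call a set $A$ as in (d) *short* for $v\in V_t$ if $u(v,A)+\ell(v)<h/2-7\Delta$. No set $A$ is short for $h$ different rows. Otherwise, let $X$ consist of these rows and let $Y=W(t)\setminus A$. Then $|X|=|Y|=h$, and the corresponding column of type (d) violates (10).

Let $v$ be ordinary and mixed, and put $q=\beta h/2$. For small $\varepsilon$,

$$
\beta h\le u(v,W^1(t))\le(1+K\varepsilon-\beta)h\le h-q.
$$

Since $u$ is integral, $W^1(t)$ contains a set $A_0$ of $q$ rows with $u(v,A_0)=0$. Let $A_1$ consist of $q$ remaining rows of $W^1(t)$ with the largest values $u(v,\cdot)$. Then $u(v,A_1)\ge\beta q$.

Consider the sets $A$ made of $q/2+q/s$ rows of $A_0$, of $q/2-q/s$ rows of $A_1$, of half of the rest of $W^1(t)$, and of half of $W^0(t)$. All these numbers are integers, and these sets occur in (d). The entropy bound

$$\binom{j}{(1/2\pm x)j}\ge\frac{2^je^{-4x^2j}}{j+1}$$

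shows that there are at least $2^{2h}e^{-8q/s^2}(h+1)^{-4}$ of them.

The average of $u(v,A)$ over these sets is $\deg(v)/2-u(v,A_1)/s\le h$. By Markov's inequality, at least a fraction $1/(h+1)$ of them exceed the average by at most 1. For such a set, using $\beta q/s\ge\frac52K\varepsilon h$ and $1\le\Delta\le\varepsilon h$,

$$
u(v,A)+\ell(v)\le\frac h2+\frac32K\varepsilon h-\frac{\beta q}s+1\le\frac h2-K\varepsilon h+1<\frac h2-7\Delta.
$$

Since $8q\le h$, at least $2^{2h}e^{-h/s^2}(h+1)^{-5}$ sets are short for $v$. There are at most $2^{2h}$ sets in all, and each is short for fewer than $h$ rows. So there are at most $(h+1)^6e^{h/s^2}$ ordinary mixed rows, and (6) finishes the proof. □

*Proof of Theorem 3.* By Lemma 3, it suffices to extract from our schedule a matching with at least $(1-\gamma)|U|/3$ triples. Call $t$ *chosen* if $V_t$ has fewer than $\beta N$ rows of type 0 and at most $\beta N$ rows that are not ordinary. At most $\beta|\mathcal T|\le\beta|U|$ triples fail the second condition.

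We first show that the chosen triples cover almost all elements. Suppose that every triple containing $e$ has at least $\beta N$ rows of type 0. Let $X$ consist of $\beta N$ such rows from each of these classes, and let $Y$ be the rest of these classes. Take the corresponding column of type (c), and apply (10) to the sets $W_e^1$ and $Y$:

$$
\begin{aligned}
\beta NH&\le u(X,W_e^1)+\ell(W_e^1)+\Delta(H+18N)\\
&\le9\beta^2NH+\ell(W_e^1)+57\varepsilon NH.
\end{aligned}
$$

For small $\varepsilon$ this forces $\ell(W_e^1)\ge\beta NH/2$. Since $T\le3|U|NH$, at most $O(\varepsilon/\beta)|U|\le\beta|U|$ elements are of this kind. Hence the chosen triples cover at least $(1-4\beta)|U|$ elements.

Next we bound their number. By Lemma 5, a chosen triple has at least $(1-3\beta)N$ ordinary rows of type 1. By (11), each of them satisfies

$$u(v,W^1(t))\ge h-\Delta-K\varepsilon h-\beta h\ge(1-2\beta)h.$$

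So a chosen triple contributes at least $3(1-5\beta)NH$ to the total degree of $\bigcup_eW_e^1$. Because the left-hand sides of (11) are nonnegative and sum to $O(\varepsilon T)$, this total degree is at most $|U|NH+O(\varepsilon T)\le(1+\beta)|U|NH$. There are thus at most $(1+7\beta)|U|/3$ chosen triples.

The number of incidences of the chosen triples therefore exceeds the number of covered elements by at most $11\beta|U|$. Deleting at most that many triples leaves a matching. Its size is at least

$$
(1-4\beta)|U|/3-11\beta|U|=(1-37\beta)|U|/3\ge(1-\gamma)|U|/3.\qquad\square
$$

## 5 Speeding up the Clock

A faster clock can push the error below the resolution of the input. Suppose that the controller runs $\kappa$ times faster, so that a subframe contributes $1/\kappa$ of a grey level and takes time $1/\kappa$. Call a schedule *faithful* if every pixel is off by less than half a grey level. The displayed values then round to the given image.

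**Corollary 1.** *Fix $k\ge2$ and consider unrestricted $k$-line addressing.*

1. *For $\varepsilon\in(0,1]$, a speed-up $\kappa=O(\varepsilon^{-1}\log(\varrho/\varepsilon))$ suffices to find a faithful schedule of time at most $(1+\varepsilon)\mathrm{LP}$ in expected polynomial time.*
2. *For fixed $\varepsilon\le\varepsilon_0$, $\varrho\ge\varepsilon^{-24}$, and an integer $1\le\kappa\le c\,\varepsilon^{-1}\log\varrho$, it is NP-hard to find a faithful schedule within a factor $1+\varepsilon$ of the best lossless schedule for the same clock.*

*Proof.* For the first part, apply Theorem 2 to $\kappa R$. The error is $O(\varepsilon^{-1}\log(\kappa\varrho))$, which is below $\kappa/2$ for a suitable $\kappa$ of the stated order. For the second part, take the images of Theorem 3 with $\Delta=\kappa$ and divide them by $\kappa$. □

For fixed $k$ and in the range of Theorem 3, a controller therefore needs

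$$\log_2\log\varrho+\log_2(1/\varepsilon)\pm O(1)$$

bits of precision beyond those of the image for such schedules to be computable efficiently, unless RP = NP. The size of the display plays no role.

These bounds are asymptotic. Our constants are too large to give a useful guarantee for 8-bit images, and we have not run experiments. The algorithm also solves linear programs, so a fully combinatorial version for a driver chip remains to be found. On the theoretical side, the exact dependence on $k$ is open. For $k\le\log\varrho$, Theorems 2 and 3 differ by a factor $O(\log k)$. For larger $k$, the lower bound of order $\sqrt k$ is proved only against the linear program, and it would be interesting to turn it into a hardness result.
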